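\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\ensuremath{\mathrm{OPT}}\xspace}
\newcommand{\Kr}{\ensuremath{\mathrm{KruskalMLST}}\xspace}
\newcommand{\Gr}{\ensuremath{\mathrm{GreedyMLST}}\xspace}
\newcommand{\Ch}{\ensuremath{\mathrm{C_{2a}}}\xspace}
\newcommand{\cT}{\mathcal{T}}

\title{Kruskal-based and online Steiner tree algorithms:\\ worst-case ratios up to an additive constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-level Steiner tree problem, each of $k+1$ terminals has one of $\ell$ priorities, and every two terminals must be joined at a rate no lower than the smaller of their priorities. Ahmed et al.\ showed that a Kruskal-based algorithm has ratio at most $2\ln(k+1)$, and asked whether the analysis of this algorithm, or of two related greedy algorithms, can be tightened. For general (non-proportional) edge costs, we determine the worst-case ratio of the Kruskal-based algorithm up to an additive constant, for all $\ell$ and $k$ at once. The ratio tends to $\ell+1$ when $\ell$ is fixed and $k$ grows, and it is $\frac12\log_2k+O(1)$ when $\ell\ge\log_2k$.

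The same analysis applies to the online Steiner tree problem in general graphs. Its optimal competitive ratio for $k$ requests is $\frac12\log_2k+O(1)$, and for every $k$ the greedy algorithm is exactly optimal, even among randomized algorithms. This closes the factor-two gap left by Imase and Waxman in 1991. Finally, we show that the Kruskal-based algorithm has no constant ratio even for proportional costs. There its ratio is $\Omega(\log k/\log\log k)$ when the number of levels is unrestricted.
\end{abstract}

\section{Introduction}

A network often has to serve clients of unequal importance. The basic model for this is the following problem, also known as priority Steiner tree or quality-of-service multicast.

\begin{definition}[Multi-level Steiner tree (MLST)]
We are given a connected undirected graph $G=(V,E)$, terminals $T\subseteq V$ with priorities $P\colon T\to\{1,\dots,\ell\}$, and costs $0=c_0(e)\le c_1(e)\le\dots\le c_\ell(e)$ for each edge. An MLST is a tree containing $T$, together with edge rates $y(e)$, in which every edge on the path between two terminals $u,v$ has rate at least $\min\{P(u),P(v)\}$. Its cost is $\sum_e c_{y(e)}(e)$. The costs are \emph{proportional} if $c_p(e)=p\,c_1(e)$ for all $p$ and $e$.
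\end{definition}

We write \OPT for the minimum cost, $k=|T|-1\ge1$, and $T_p=\{v\in T:P(v)\ge p\}$. We assume that $T_\ell\neq\emptyset$. The simplest algorithms for the problem repeatedly join a terminal, by a cheapest path, to another that is at least as important. Their analysis is tied to an older problem.

\begin{definition}[Online Steiner tree]
An undirected graph with edge costs and a root $v_0$ are known in advance. Requests $v_1,\dots,v_k$ arrive one at a time, and each must be connected to the root on arrival. Edges are never discarded. The \emph{competitive ratio} of an algorithm for $k$ requests is the supremum, over all graphs and all fixed sequences of at most $k$ requests, of its expected cost divided by the cost of an optimal Steiner tree.
\end{definition}

The \emph{greedy} online algorithm joins each request to its current tree by a shortest path.

\subsection{Related work}

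Imase and Waxman~\cite{IW} proved that greedy is $\lceil\log_2(k+1)\rceil$-competitive, and that no deterministic algorithm has ratio below $1+\frac12\lfloor\log_2k\rfloor$. Other proofs and refinements of the logarithmic bound are given by Alon and Azar~\cite{AA}, Westbrook and Yan~\cite{WY}, and Umboh~\cite{Umboh}. To our knowledge the factor of two between the upper and lower bounds has remained open. For online Steiner \emph{forest}, the order of growth of the greedy ratio was determined only recently~\cite{GHHJ}.

For MLST with general costs, Charikar et al.~\cite{CNS} run greedy in order of decreasing priority. This algorithm, called \Ch, has ratio $2(\ln|T|+1)$. They also obtain ratio $\ell\rho$ from any $\rho$-approximation for Steiner tree. Sahneh et al.~\cite{SKS} improve the first bound to $\lceil\log_2|T|\rceil+1$, which again is tight only up to a factor of two. Chuzhoy et al.~\cite{CGNS} prove $\Omega(\log\log|V|)$ hardness unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$. Gholami and Hajiaghayi~\cite{GH} show that the natural LP relaxation has integrality gap $\Theta(\log k)$. Proportional costs are easier: rounding the priorities to a geometric sequence gives a constant ratio~\cite{CNS,KMOZ,MLST}. See~\cite{BCU} for a generalization of that case.

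Ahmed et al.~\cite{Kruskal} introduce \Kr, which always joins the closest pair of terminals and takes credit for edges that it has already bought. They also introduce \Gr, which takes no such credit. They prove the ratio $2\ln|T|$ for both, and find that \Kr does well in experiments, also with proportional costs. Their logarithmic lower bound covers \Gr and \Ch, but not \Kr. They close by asking whether the analysis of any of the three algorithms can be tightened so as to narrow the approximability gap.

\subsection{Our contributions}

Let $K(\ell,k)$ be the worst-case ratio of \Kr over instances with general costs, $\ell$ levels, and at most $k+1$ terminals. Here and below, the worst case includes the breaking of ties. Define
\[
F(\ell,k)=\max\Big\{\sum_{i=1}^{\ell-1}\Big(1-\frac1{b_i}\Big)\;:\;b_1,\dots,b_{\ell-1}\text{ positive integers},\ \prod_i b_i\le k\Big\}.
\]
For example, $F(\ell,k)=\frac12\log_2k-O(1)$ when $\ell\ge\log_2k$.

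\begin{theorem}\label{thm:kruskal}
For all $\ell,k\ge1$,
\[
F(\ell,k)+1\;\le\;K(\ell,k)\;\le\;F(\ell,k)+6 .
\]
Moreover, $\sup_kK(\ell,k)=\ell+1$.
\end{theorem}

The bound $\ell+1$ extends the classical factor $2$ for one level. When the number of levels is unrestricted, several worst-case ratios coincide exactly.

\begin{theorem}\label{thm:online}
For every $k\ge1$, the following quantities have the same value $R(k)$:
\begin{enumerate}
\item[(a)] the competitive ratio of greedy for $k$ requests;
\item[(b)] the best competitive ratio of any deterministic or randomized algorithm for $k$ requests;
\item[(c)] the worst-case ratio of each of \Kr, \Gr and \Ch, over instances with general costs, at most $k+1$ terminals, and any number of levels.
\end{enumerate}
This value satisfies $\frac12\lfloor\log_2k\rfloor+1\le R(k)\le\frac12\log_2k+3$.
\end{theorem}

These theorems answer the question of Ahmed et al. The analysis of all three algorithms can be tightened, but none of them has a sublogarithmic ratio, so none narrows the approximability gap by more than a constant factor.

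Our lower bound for \Kr in these theorems uses edges that are too expensive to upgrade. Such edges do not exist when costs are proportional, and one might hope for a constant ratio in that case. This hope fails.

\begin{theorem}\label{thm:prop}
Suppose that costs are proportional.
\begin{enumerate}
\item[(a)] For every $q\ge2$ there is an instance with $q$ distinct priorities, $\ell=q^2$ and $|T|\le q^{2q}$ on which \Kr has ratio greater than $q/24$. Hence its worst-case ratio is $\Omega(\log k/\log\log k)$ as a function of $k$ alone, and $\Theta(q)$ as a function of the number of distinct priorities alone.
\item[(b)] As a function of $\ell\ge2$ alone, its worst-case ratio lies between $\ell/(4+4\log_2\ell)$ and $(\ell+3)/2$.
\end{enumerate}
\end{theorem}

The main step is the upper bound in Theorems~\ref{thm:kruskal} and~\ref{thm:online}. The standard analysis, which goes back to Rosenkrantz et al.~\cite{RSL}, compares the connection costs with a tour. Turning the optimal tree into a tour doubles every edge, and so loses a factor of two. We build the tour incrementally and insert new terminals into only one of the two copies of each edge. The other copy may still be paid for many times. An entropy potential shows that this adds only a constant to the ratio.

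\section{Preliminaries}

\subsection{Review of the three algorithms}

Algorithm \Kr starts with all rates $y(e)=0$ and with the set $S=T$ of \emph{active} terminals. The \emph{upgrade cost} of an edge $e$ at rate $p$ is $\max\{0,c_p(e)-c_{y(e)}(e)\}$. While $|S|>1$, the algorithm does the following.
\begin{enumerate}
\item Among all distinct $u,v\in S$ with $P(u)\ge P(v)$, and all $u$--$v$ paths, it chooses a path of least upgrade cost at rate $P(v)$. This cost is the \emph{connection cost} of $v$.
\item It raises the rate of each edge on the path to at least $P(v)$, and removes $v$ from $S$.
\end{enumerate}
Algorithm \Gr is the same, except that it compares paths by the original costs $c_{P(v)}$. Algorithm \Ch starts from a terminal of priority $\ell$ and takes the others in order of decreasing priority. It joins each terminal $v$ to its current tree by a cheapest path at rate $P(v)$.

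At the end, cycles are broken by repeatedly deleting a lowest-rate edge of a cycle, which preserves feasibility. The output of each algorithm costs at most the sum of its connection costs.

\subsection{Reduction to a tree}

\begin{definition}[Schedule]
A \emph{schedule} consists of a tree $\cT$ with nonnegative edge lengths, distinct vertices $v_0,\dots,v_k$ of $\cT$ called terminals, and a partition of $v_1,\dots,v_k$ into consecutive, possibly empty, \emph{rounds} $0,\dots,m$. Let $L$ be the total length of $\cT$ and let $\tau$ be its distance function. In round $i$, the \emph{old} terminals are $v_0$ and those of earlier rounds. Let $M_i$ be the cost, under $\tau$, of a minimum spanning tree on the old terminals and the terminals of round $i$, with the old terminals contracted to one vertex.
\end{definition}

Given an MLST instance, let $\cT^*$ be an optimal solution, and let the length of each of its edges be its cost in that solution. Then $L=\OPT$. If $x,x'\in T_p$, then the $x$--$x'$ path of $\cT^*$ costs at most $\tau(x,x')$ at rate $p$.

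Fix a run of \Kr, and let $v_0$ be the terminal that stays active to the end. It has priority $\ell$. We obtain a schedule on $\cT^*$ with $m=\ell-1$ by putting every other terminal $v$ in round $\ell-P(v)$. The algorithm interleaves the priorities, but it does no worse than a spanning tree for each round.

\begin{lemma}\label{lem:levels}
In \Kr, the terminals of priority $p$ have total connection cost at most $M_{\ell-p}$. For proportional costs this total is also at most $pM'_{\ell-p}$, where $M'$ refers to the same schedule with edge lengths $c_1$.
\end{lemma}

\begin{proof}
When the algorithm chooses $u,v$ and removes $v$, call $u$ the parent of $v$. At any time, following parents from a terminal $x$ leads to an active terminal $\bar x$. We have $P(\bar x)\ge P(x)$, and $x$ is joined to $\bar x$ by edges of current rate at least $P(x)$.

Let $Z$ be the spanning tree that defines $M_{\ell-p}$. Consider the iteration that removes a terminal of this round while $s$ terminals of the round are active. Group the terminals $x\in T_p$ by $\bar x$, and merge all groups with $\bar x\in T_{p+1}\cup\{v_0\}$. There are $s+1$ groups, and one of them contains all old terminals. So at least $s$ edges of $Z$ join different groups. The shortest of these, $xx'$, is no longer than the $s$-th longest edge of $Z$.

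Now $\bar x\ne\bar x'$, and the smaller of their priorities is $p$. They can be joined through $x$ and $x'$ at upgrade cost at most $\tau(x,x')$. The algorithm pays no more than this, and summing over $s$ gives the first claim. For the second, choose $Z$ for the lengths $c_1$ and note that a path at rate $p$ costs $p$ times its $c_1$-length.
\end{proof}

\section{Analysis of the Kruskal-based algorithm}

By Lemma~\ref{lem:levels}, the upper bounds in Theorem~\ref{thm:kruskal} follow from parts (a) and (b) of the next theorem. Part (c) is used in Section~\ref{sec:online}.

\begin{theorem}\label{thm:tree}
Every schedule satisfies
\begin{enumerate}
\item[(a)] $\sum_iM_i\le(m+2)L$;
\item[(b)] $\sum_iM_i\le(F(m+1,k)+6)L$;
\item[(c)] $\sum_iM_i\le(\frac12\log_2k+3)L$, if no round has more than one terminal.
\end{enumerate}
\end{theorem}

In the proof we may assume that $\cT$ is the subtree spanned by the terminals, and that $L=1$.

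\subsection{An incremental tour}

The \emph{branch} of $v_j$ is the path to $v_j$ from the subtree spanned by $v_0,\dots,v_{j-1}$. It may be a single vertex. Let $h_j$ be its length, so that $\sum_jh_j=1$. Let $i(j)$ be the round of $v_j$, and let $L_i$ be the total length of the branches of rounds $0,\dots,i$, with $L_{-1}=0$.

We build a closed walk from $v_0$ to $v_0$ with some marked positions. Initially the walk is trivial and its two ends are marked. For $j=1,\dots,k$ we insert an \emph{excursion} that runs along the branch to $v_j$, places a mark there, and returns. The way out is \emph{solid} and the way back is \emph{hollow}. An \emph{arc} is the part of the walk between two consecutive marks. We maintain two properties.
\begin{enumerate}
\item Each arc consists of the whole hollow half of the excursion of its first mark (nothing, for $v_0$), followed by a solid part. The solid part may be a single vertex.
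\item Every vertex of the subtree spanned so far occurs in the solid part of some arc.
\end{enumerate}
The excursion of $v_j$ is inserted into the first solid part that contains the start of its branch. This splits one arc into two and preserves both properties.

After round $i$ the solid parts have total length $L_i$. The final walk has length $2$ and $k+1$ arcs. Its last arc is just the hollow half of the excursion of $v_1$, because $v_0$ always occurs in the solid part of the first arc. So at most $k$ arcs have a solid part of positive length.

Consider an arc $A$ present at the start of round $i$, with length $D$ and hollow length $h$. During the round it turns into $t\ge1$ consecutive arcs, of lengths $D_1,\dots,D_t$. Let $d_s\le D_s$ be the length that the $s$-th of them inherits from $A$. The rest of its length comes from new excursions. Then
\[
d_1+\dots+d_t=D\qquad\text{and}\qquad d_1\ge h .
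\]
Omit an arc with the largest $d_s$. The others link every new mark inside $A$ to an end of $A$, and the distance between the ends of an arc is at most its length. The excursions of the round have total length $2(L_i-L_{i-1})$. Therefore
\begin{equation}\label{eq:round}
M_i\le X_i+2(L_i-L_{i-1}),\qquad\text{where}\quad X_i=\sum_A\big(D-\max_sd_s\big).
\end{equation}
If the round has a single terminal, then the omitted arc contains half of its excursion, and the factor $2$ in~\eqref{eq:round} can be replaced by $1$.

Since $D-\max_sd_s\le D-h$, we have $X_i\le L_{i-1}$, and so
\begin{equation}\label{eq:simple}
M_i\le L_{i-1}+2(L_i-L_{i-1}).
\end{equation}
Summing over $i=0,\dots,m$ proves Theorem~\ref{thm:tree}(a). Inequalities like~\eqref{eq:simple}, which charge the old part of the tree only once, were used for proportional costs by Karpinski et al.~\cite{KMOZ}.

\subsection{An entropy potential}

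Fix an integer $b\ge1$. Let $x\mapsto\alpha+\beta x$ be the line through the points $(\ln b,\,1-\frac1b)$ and $(\ln(b+1),\,1-\frac1{b+1})$. Both points lie on the concave curve $1-e^{-x}$, so
\begin{equation}\label{eq:line}
1-\frac1a\le\alpha+\beta\ln a\qquad\text{for every integer }a\ge1 .
\end{equation}
In particular $\alpha\ge0$, and clearly $\beta>0$. Also $\alpha+\beta\le1$. For $b\ge3$ this follows from $\ln b\ge1$, and for $b=1,2$ the sums are below $0.73$ and $0.63$.

The \emph{potential} of an arc with length $D$ and hollow length $h$ is
\[
\psi(D,h)=\beta\,(D\ln D-h\ln h)+\alpha\,h\log_2\frac Dh .
\]
Throughout, a product of zero and a logarithm is taken to be zero. We account for each round in two steps. First an arc is cut into the pieces $d_s$, and then the pieces grow to their new lengths $D_s$. The first lemma says that cutting releases enough potential.

\begin{lemma}\label{lem:split}
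If $d_1,\dots,d_t\ge0$ have sum $D$ and $0\le h\le d_1$, then
\[
D-\max_sd_s\;\le\;\alpha(D-h)+\psi(D,h)-\psi(d_1,h)-\sum_{s\ge2}\psi(d_s,0).
\]
\end{lemma}

\begin{proof}
Assume $D>0$. Put $\pi_s=d_s/D$, $\mu=\max_s\pi_s$ and $\eta=h/D$, so that $\eta\le\pi_1\le\mu$. Let $H(\pi)=-\sum_s\pi_s\ln\pi_s$. The right-hand side divided by $D$ is $\alpha(1-\eta)+\beta H(\pi)+\alpha\eta\log_2(1/\pi_1)$. So it suffices to prove
\begin{equation}\label{eq:goal}
1-\mu\le\alpha(1-\eta)+\beta H(\pi)+\alpha\eta\log_2(1/\mu).
\end{equation}

We use the known inequality $1-\mu\le\alpha+\beta H(\pi)$ between error probability and entropy~\cite{FM}. To prove it, sort the coordinates in decreasing order. The function $\alpha+\beta H(\pi)-1+\mu$ is concave on the polytope of sorted probability vectors. The vertices of this polytope are the uniform distributions on initial segments, and there the function is nonnegative by~\eqref{eq:line}.

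If $\mu\le\frac12$, then $\log_2(1/\mu)\ge1$, and~\eqref{eq:goal} follows. If $\mu>\frac12$, then the right-hand side of~\eqref{eq:goal} is nonincreasing in $\eta$, so we may take $\eta=\mu$. Since $H(\pi)\ge H(\mu,1-\mu)$, it remains to show that
\[
\alpha(1-\mu)+\beta H(\mu,1-\mu)+\alpha\mu\log_2(1/\mu)-(1-\mu)\ge0
\]
on $[\frac12,1]$. This function is concave and vanishes at $1$. At $\frac12$ it equals $\alpha+\beta\ln2-\frac12$, which is nonnegative by~\eqref{eq:line}.
\end{proof}

Let $\Gamma$ be the net increase in potential during all growth steps. That is, for each round and each arc $A$ present at its start, take the total potential of the $t$ resulting arcs, subtract $\psi(d_1,h)+\sum_{s\ge2}\psi(d_s,0)$, and add up the results.

\begin{lemma}\label{lem:growth}
$\displaystyle\Gamma\le\beta(2+\ln2)+\alpha(2+\log_2e)+\alpha\sum_ji(j)\,h_j$.
\end{lemma}

\begin{proof}
Sums over $j$ are restricted to $h_j>0$. Let $E_j$ be the length, at the end of round $i(j)$, of the arc that starts at $v_j$. The definition of $\psi$ gives $\Gamma=\beta\Gamma_1+\alpha\Gamma_2+\alpha\Gamma_3$, where
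\begin{gather*}
\Gamma_1=\sum_{i,A,s}(D_s\ln D_s-d_s\ln d_s)-\sum_jh_j\ln h_j,\\
\Gamma_2=\sum_{i,A}h\log_2\frac{D_1}{d_1},\qquad\qquad
\Gamma_3=\sum_jh_j\log_2\frac{E_j}{h_j}.
\end{gather*}

\emph{Bound on $\Gamma_1$.} Parametrize the final walk by $[0,2]$, and let $z_j$ be the position of the mark of $v_j$. Let $z_j^-$ and $z_j^+$ be the final positions of the two marks between which it was inserted. Put $U_j=z_j-z_j^-$ and $W_j=z_j^+-z_j$.

If $(x,x')$ lies in the open rectangle $(z_j^-,z_j)\times(z_j,z_j^+)$, then $j$ is the least index of a mark between $x$ and $x'$. So these rectangles are disjoint. They lie in the triangle $0\le x<x'\le2$, and hence
\[
\sum_jU_jW_j\le2 .
\]

By convexity, $D_s\ln D_s-d_s\ln d_s\le(D_s-d_s)(1+\ln D_s)$. Thus each unit of new length contributes at most $1$ plus the logarithm of the length of the arc that contains it at the end of its round. The solid half of the excursion of $v_j$ lies in arcs of length at most $U_j$, and its hollow half lies in an arc of length at most $W_j$. By Jensen's inequality with weights $h_j$,
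\[
\Gamma_1\le2+\sum_jh_j\ln\frac{U_jW_j}{h_j}\le2+\ln\sum_jU_jW_j\le2+\ln2 .
\]

\emph{Bound on $\Gamma_2$.} Since $h\le d_1$, each term is at most $(D_1-d_1)\log_2e$. The first of the $t$ arcs keeps its old hollow part, so the length that it gains is solid. The total solid length ever inserted is $1$. Hence $\Gamma_2\le\log_2e$.

\emph{Bound on $\Gamma_3$.} Within one round the numbers $E_j$ are the lengths of different arcs, so they sum to at most $2$. By Jensen's inequality again,
\[
\Gamma_3-\sum_ji(j)\,h_j=\sum_jh_j\log_2\frac{2^{-i(j)}E_j}{h_j}\le\log_2\sum_{i\ge0}2^{-i}\cdot2=2 .\qedhere
\]
\end{proof}

The last term in Lemma~\ref{lem:growth} can be large when branches arrive late. It cancels in the next proof, because a late branch is not charged in the rounds before it arrives.

\begin{proof}[Proof of Theorem~\ref{thm:tree}(b) and (c)]
The initial potential is zero. Let $\Psi$ be the total potential of the final arcs. An arc with solid length $x=D-h$ has $\psi(D,h)\ge\beta x\ln x$, because $D\ln D\ge h\ln h+x\ln x$. The solid lengths sum to $1$, and at most $k$ of them are positive. So $\Psi\ge-\beta\ln k$.

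Sum Lemma~\ref{lem:split} over all rounds and arcs. The potentials telescope, and we get
\[
\sum_iX_i\le\alpha\sum_{i=0}^mL_{i-1}+\Gamma-\Psi .
\]
Now $\sum_{i=0}^mL_{i-1}=m-\sum_ji(j)h_j$. So Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:main}
\sum_iX_i\le\alpha m+\beta\ln k+\beta(2+\ln2)+\alpha(2+\log_2e).
\end{equation}

For (c), take $b=1$, so that $\alpha=0$ and $\beta=1/(2\ln2)$. By the remark after~\eqref{eq:round},
\[
\sum_iM_i\le1+\sum_iX_i\le\frac12\log_2k+\frac32+\frac1{\ln2}<\frac12\log_2k+3 .
\]

For (b), the case $m=0$ follows from (a). Otherwise take $b=\lfloor k^{1/m}\rfloor$, and write $\ln k=(m-\theta)\ln b+\theta\ln(b+1)$ with a real number $\theta\in[0,m)$. Then
\[
\alpha m+\beta\ln k=(m-\theta)\Big(1-\frac1b\Big)+\theta\Big(1-\frac1{b+1}\Big)\le F(m+1,k)+\frac12 .
\]
Indeed, rounding $\theta$ down loses at most $\frac1{b(b+1)}\le\frac12$, and it yields a feasible choice in the definition of $F$. Since $\alpha+\beta\le1$, the last two terms of~\eqref{eq:main} sum to at most $2+\log_2e<3.5$. By~\eqref{eq:round}, $\sum_iM_i\le2+\sum_iX_i\le F(m+1,k)+6$.
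\end{proof}

\subsection{Tightness}\label{sec:tight}

Our constructions may have parallel edges, which can be removed by subdivision.

\begin{lemma}\label{lem:star}
Let $\cT$ be a tree of length $L$ whose terminals have priorities, and let $v_0$ be a terminal of priority $\ell$. For each other terminal $v$, let $a_v>0$ satisfy $a_v\le\tau(u,v)$ for all terminals $u\ne v$ with $P(u)\ge P(v)$. Then for every $\varepsilon\in(0,1)$ there is an MLST instance with these terminals and priorities, and with $\OPT\le L$, on which each of the three algorithms can return a tree of cost $(1-\varepsilon)\sum_va_v$.
\end{lemma}

\begin{proof}
Each edge of $\cT$ costs its length at every rate, so $\OPT\le L$. Give each terminal $v\ne v_0$ a \emph{private} edge to $v_0$. It costs $(1-\varepsilon)a_v$ at rates $1,\dots,P(v)$, and $2L$ at higher rates. Note that $a_v\le L$. Let \Ch start at $v_0$, and let the other algorithms keep $v_0$ active in case of a tie.

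Suppose that so far only the private edges of connected terminals have been bought, each at the priority of its terminal. Let $v\ne v_0$ be not yet connected. Consider a path at rate $P(v)$ from $v$ to another terminal of priority at least $P(v)$, and suppose that it does not begin with the private edge of $v$. Either it follows $\cT$ as far as such a terminal, or it uses the private edge of a terminal of lower priority. In both cases even its upgrade cost is at least $a_v$. So the private edge is the cheapest way to connect $v$. By induction, the output is the star of private edges.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:kruskal}]
Let $b_1,\dots,b_{\ell-1}$ attain $F(\ell,k)$, and let $\cT$ be the interval $[0,1]$, viewed as a path. Its ends have priority $\ell$, with $v_0=0$ and $a_v=1$ for the other end. For $i=1,\dots,\ell-1$, each multiple of $1/(b_1\cdots b_i)$ that is not yet a terminal gets priority $\ell-i$ and $a_v=1/(b_1\cdots b_i)$. These values sum to $1-1/b_i$. There are at most $k+1$ terminals, so Lemma~\ref{lem:star} gives $K(\ell,k)\ge1+F(\ell,k)$.

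Next let $\cT$ be a star with $b\ge2$ legs of length $1$. Its leaves have priority $\ell$ and $a_v=2$. For $i=1,\dots,\ell-1$, each point whose distance from the center is a multiple of $b^{-i}$, and which is not yet a terminal, gets priority $\ell-i$ and $a_v=b^{-i}$. Then $\sum_{v\neq v_0}a_v\ge(\ell+1)(b-1)$, while $L=b$. Letting $b\to\infty$ gives $\sup_kK(\ell,k)\ge\ell+1$.
\end{proof}

\section{Greedy algorithms and online Steiner trees}\label{sec:online}

Define $R(k)$ as the supremum of
\[
\frac1L\sum_{j\ge1}\ \min_{j'<j}\tau(v_j,v_{j'})
\]
over all trees of length $L>0$ and all sequences $v_0,v_1,\dots$ of at most $k+1$ distinct vertices. Theorem~\ref{thm:tree}(c) gives $R(k)\le\frac12\log_2k+3$. Taking the two ends of a path and then bisecting repeatedly gives $R(k)\ge1+\frac12\lfloor\log_2k\rfloor$.

The next lemma extends the diamond construction of~\cite{IW} from a path to an arbitrary schedule. Let $M_i^*$ be the least length of a subgraph of $\cT$ that links every terminal of round $i$ to an old terminal. For a round with one terminal, $M_i^*=M_i$.

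\begin{lemma}\label{lem:copies}
For every schedule and every $\varepsilon>0$, there are a graph and a random request sequence, in batches of the same sizes as the rounds, with two properties. The optimal Steiner tree always costs at most $L$. Every online algorithm has expected cost at least $(1-\varepsilon)\sum_iM_i^*$.
\end{lemma}

\begin{proof}
Take a copy $\cT_x$ of $\cT$ for each string $x=(x_0,\dots,x_m)\in\{1,\dots,N\}^{m+1}$. Identify all copies of $v_0$. Identify the copies of a terminal of round $i$ in $\cT_x$ and $\cT_{x'}$ whenever $x$ and $x'$ agree in coordinates $0,\dots,i$. Edges are not identified. Choose $x$ uniformly at random and request the terminals of $\cT_x$ round by round. The tree $\cT_x$ serves all the requests.

Let $G_i$ be the union of the copies whose strings agree with $x$ in coordinates $0,\dots,i$. A path can leave $G_i$ only at a terminal of $\cT_x$ that is old in round $i$. So after round $i$, the edges bought inside $G_i$ link each terminal of the round to an old one. Projecting them onto $\cT$ shows that they cost at least $M_i^*$.

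Let $C$ be the expected total cost of the algorithm. Its purchases before round $i$ are independent of $x_i$. Given $x_0,\dots,x_{i-1}$, the $N$ possibilities for $G_i$ are edge-disjoint. So it spends at most $C/N$ in expectation inside $G_i$ before round $i$, and at least $M_i^*-C/N$ during the round. Thus $C\ge\sum_iM_i^*-(m+1)C/N$, and it suffices to take $N$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $\tau$ be the distance in an optimal Steiner tree. Greedy pays at most $\min_{j'<j}\tau(v_j,v_{j'})$ for $v_j$, so its ratio is at most $R(k)$. By Lemma~\ref{lem:copies}, with one terminal in each round, no algorithm has a smaller ratio. This proves (a) and (b).

For (c), use the tree $\cT^*$. For \Ch, number the terminals in the order in which it takes them. For \Kr and \Gr, number them in reverse order of removal. When $v_j$ is removed, every $v_{j'}$ with $j'<j$ is active, and the pair $\{v_j,v_{j'}\}$ could be joined at cost at most $\tau(v_j,v_{j'})$. So in all three cases the connection cost of $v_j$ is at most $\min_{j'<j}\tau(v_j,v_{j'})$, and the ratio is at most $R(k)$.

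Conversely, take any sequence in the definition of $R(k)$, and discard the vertices that contribute zero. Give the others strictly decreasing priorities, and apply Lemma~\ref{lem:star} with $a_{v_j}=\min_{j'<j}\tau(v_j,v_{j'})$.
\end{proof}

\begin{corollary}
If at most $k$ requests arrive in at most $\ell$ batches, then the best competitive ratio for online Steiner tree, deterministic or randomized, lies between $F(\ell,k)+1$ and $F(\ell,k)+6$.
\end{corollary}

\begin{proof}
Serve each batch by a minimum spanning tree in the shortest-path metric, with the earlier terminals contracted, and apply Theorem~\ref{thm:tree}(b). For the lower bound, apply Lemma~\ref{lem:copies} to the interval from Section~\ref{sec:tight}. There $M_0^*=1$, and $M_i^*=1-1/b_i$ for $i\ge1$.
\end{proof}

The bisected path has the right leading term, but it is not the worst tree. Take the interval $[0,14]$ and attach a leaf $w$ at the point $7$ by an edge of length $1$. The sequence $0,14,w,4,10,2,6,8,12$ has connection costs $14,8,4,4,2,2,2,2$. Hence $R(8)\ge\frac{38}{15}$, whereas the bisected path gives $\frac52$.

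\section{Proportional costs}

We now prove Theorem~\ref{thm:prop}. In our example, low-priority terminals lead \Kr to buy a long path. At each later level, a small upgrade of that path is cheaper than a new shortcut. The long path therefore ends up at the top rate, although the high-priority terminals have a much shorter tree. We call $c_1(e)$ the length of $e$.

\subsection{A run on a path}

Let $q\ge2$, let $0=r_0<r_1<\dots<r_q=\ell$ be integers, and put $b=q^2$ and $N=b^{q-1}$. Take a path on the vertices $0,\dots,N$, with edges of length $1/N$. Every vertex $x$ is a terminal. Its \emph{class} is the largest $j\le q$ such that $b^{j-1}$ divides $x$, and its priority is $r_j$. A \emph{$j$-segment} is the subpath between two consecutive multiples of $b^{j-1}$.

\begin{lemma}\label{lem:run}
On this path, \Kr has a run that consists of phases $1,\dots,q$. Phase $j<q$ removes the terminals of class $j$. It upgrades to rate $r_j$ all $j$-segments except the rightmost one in each $(j+1)$-segment. Phase $q$ upgrades the whole path to rate $r_q$.
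\end{lemma}

\begin{proof}
Assume that the earlier phases are as described. At the start of phase $j$, the active terminals are those of class at least $j$. All rates are at most $r_{j-1}$, and all $j$-segments have the same pattern of rates. So they have the same upgrade cost $C_j>0$ at rate $r_j$.

During the phase, the $j$-segments upgraded so far divide the terminals of class at least $j$ into connected blocks. Each block has exactly one active terminal. A path between two active terminals crosses a $j$-segment that has not been upgraded in this phase, so it costs at least $C_j$. For $j<q$, process the stated segments from left to right. Each one joins an active terminal of class $j$ to the block on its left at cost exactly $C_j$, so it is a valid choice. For $j=q$, only the two ends are active.
\end{proof}

Call an edge \emph{irregular} if some phase does not upgrade it, and \emph{regular} otherwise. The irregular edges have total length at most $(q-1)/b$. A regular edge has rate at least $r_{j-1}$ throughout phase $j$.

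\subsection{Shortcuts that the algorithm ignores}

Let $\gamma_i=\max_{j\ge i}(r_j-r_{j-1})/r_j$. For each $i\in\{2,\dots,q\}$ and each $i$-segment $I$, add an \emph{$i$-chord} between the ends of $I$, with length
\[
\Big(\gamma_i+\frac1b\Big)|I|+|I|_{\mathrm{irr}} .
\]
Here $|I|$ is the length of $I$, and $|I|_{\mathrm{irr}}$ is the length of its irregular edges. The $i$-chords form a path through all terminals of class at least $i$. Its length is at most $\gamma_i+\frac1b+\frac{q-1}b=\gamma_i+\frac1q$.

\begin{lemma}\label{lem:chords}
The run in Lemma~\ref{lem:run} remains a valid run after the chords are added.
\end{lemma}

\begin{proof}
Consider an iteration of phase $j$, with no chord bought so far, and a path between active terminals that uses a chord. Its required rate is at least $r_j$. It suffices to show that its upgrade cost at rate $r_j$ exceeds $C_j$.

An $i$-chord with $i>j$ is longer than $|I|/b$, and hence longer than a $j$-segment. So it costs more than $C_j$ by itself. An $i$-chord with $i\le j$ costs more than
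\[
(r_j-r_{j-1})|I|+r_j|I|_{\mathrm{irr}},
\]
which is at least the current upgrade cost of $I$ at rate $r_j$. If the path has only chords of this second kind, replace them by their segments. This gives a strictly cheaper walk along the original path, and that walk costs at least $C_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
By Lemma~\ref{lem:chords}, the algorithm can return the original path at rate $r_q$. This tree has cost $r_q$.

For comparison, buy the original path at rate $r_1$. For each power of two $i$ with $2\le i\le q$, buy the $i$-chords at rate $r_{\min\{2i-1,q\}}$. Every terminal is then joined to vertex $0$ at a sufficient rate, and breaking cycles gives an MLST. Since $\gamma_1=1$,
\begin{equation}\label{eq:opt}
\OPT\le\sum_{i=1,2,4,\ldots;\ i\le q}r_{\min\{2i-1,q\}}\Big(\gamma_i+\frac1q\Big).
\end{equation}

For (a), take $r_j=j^2$. Then $\gamma_i<2/i$, so the term for $i$ in~\eqref{eq:opt} is less than $4i^2\cdot3/i=12i$. Hence $\OPT<24q$, while the algorithm pays $q^2$. There are $q^{2(q-1)}+1\le q^{2q}$ terminals. Conversely, on any instance with $q$ distinct priorities, Lemma~\ref{lem:levels} and Theorem~\ref{thm:tree}(a) give ratio at most $q+1$ after the empty rounds are deleted.

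For the lower bound in (b), take $q=\ell$ and $r_j=j$. Then $\gamma_i=1/i$, and each term of~\eqref{eq:opt} is less than $4$. Hence $\OPT<4+4\log_2\ell$, while the algorithm pays $\ell$.

For the upper bound in (b), consider any proportional instance. Let $\lambda_p$ be the $c_1$-length of the subtree of $\cT^*$ spanned by $T_p$, with $\lambda_{\ell+1}=0$. The sequence $\lambda_p$ is nonincreasing, and $\sum_p\lambda_p\le\OPT$. By Lemma~\ref{lem:levels} and~\eqref{eq:simple}, the algorithm pays at most
\[
\sum_{p=1}^\ell p\,(2\lambda_p-\lambda_{p+1})=\sum_{p=1}^\ell(p+1)\lambda_p\le\frac{\ell+3}2\sum_{p=1}^\ell\lambda_p .
\]
The last step is Chebyshev's sum inequality.
\end{proof}

\section{Conclusion}

For general costs, the worst-case ratio of \Kr is now known up to an additive constant for every number of levels and terminals. With unrestricted levels it equals the ratios of \Gr and \Ch, and also the optimal competitive ratio for online Steiner tree. Their common value is $\frac12\log_2k+O(1)$. Our offline lower bounds concern these particular algorithms and are not hardness results.

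For proportional costs our bounds do not quite meet. The ratio of \Kr lies between $\Omega(\log k/\log\log k)$ and $O(\log k)$ in terms of $k$, and between $\Omega(\ell/\log\ell)$ and $O(\ell)$ in terms of $\ell$. We leave these two gaps open, along with the exact additive term in $R(k)$.

\end{document}
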